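# Trade-off between Preview and Number of State Attacks for Opacity Violation in Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state attack tells an intruder whether the current state of a nondeterministic automaton lies in a fixed set. Li and Hadjicostis define attack-enforced violation string by string, so the instants of attack may depend on events that have not yet occurred. This paper measures that foresight. We consider $n$-state systems in which one attack, timed with enough preview of future events, forces a violation of current-state opacity, and we allow the intruder $K$ attacks. For $1\le K\le c\sqrt n$, with $c>0$ a constant, the double logarithm of the worst-case preview still needed is $\Omega(n/K^2)$ and $O(n\log(2K)/K^2)$. The lower bound holds for complete automata with two events. From $\sqrt n$ attacks on, singly exponential preview suffices. Verification changes at the same point. Distinguishing systems that yield to one attack with preview from systems that resist $K$ attacks under every preview is EXPSPACE-hard for $K=\lceil n^{1/2-\epsilon}\rceil$ and is in coNEXPTIME for $K=\lceil\sqrt n\rceil$. Finally, the property defined by Li and Hadjicostis is EXPSPACE-complete for two attacks, for both anonymity and opacity. An eight-state opacity example shows that their exponential-time verifier does not decide it.

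**Index Terms:** Discrete event system, state attack, opacity, anonymity, lookahead, cover-free family.

## I. Introduction

The privacy of a cyber-physical system depends on what an outsider can observe and on when it can observe it. An intruder that can probe the system only a few times must choose its moments. If the plant follows a published schedule or executes buffered commands, the intruder may know some future events when it chooses.

For discrete event systems with a passive intruder, verifying opacity is PSPACE-complete [2], and conditional lower bounds on the running time are given in [3]. Observers that switch sensors at a cost are studied in [4]. In [5], model checking an epistemic temporal logic that expresses opacity is shown to be EXPSPACE-hard, with the formula as part of the input.

Li and Hadjicostis [1] introduce an intruder that may ask, at most $D$ times, whether the current state belongs to a set $X_A$. They ask whether it can always bring about a violation of anonymity or opacity, and they construct a verifier in exponential time. The verifier describes an intruder that decides from the past. Their formal property [1, Def. 13], however, has the form "for every string there is an attack sequence," which lets an early attack depend on later events.

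Knowledge of future moves has been studied in delay games [6]. Klein and Zimmermann show that the worst-case lookahead is exponential for winning conditions given by deterministic automata [7], and doubly exponential for nondeterministic ones [8]. Zimmermann [9] trades lookahead against the quality of a strategy. In those games the delayed player chooses an output in every round, whereas the intruder here only places a few measurements.

This paper determines, up to a logarithmic factor in the upper exponent, how fast additional attacks replace foresight in systems where one attack would suffice. The main contributions are as follows.

1. We construct complete two-event systems with at most $n$ states in which one attack with enough preview forces an opacity violation, while $K\le c\sqrt n$ attacks still need a preview of $2^{2^{\Omega(n/K^2)}}$ events (Theorem 2).
2. We prove that in this range, whenever one attack with some preview suffices, $K$ attacks suffice with preview $2^{2^{O(n\log(2K)/K^2)}}$. For anonymity, that one attack never needs more than singly exponential preview (Theorem 3).
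3. For opacity, we show that distinguishing "one attack suffices" from "$K$ attacks do not," with unlimited preview, is EXPSPACE-hard at $K=n^{1/2-\epsilon}$ and in coNEXPTIME at $K=\sqrt n$ (Theorem 4). We also show that the property of [1, Def. 13] is EXPSPACE-complete for $D=2$ (Theorem 5).

The two exponents in items 1 and 2 are the classical bounds for cover-free families [10]–[13]. The lower bound stores an exponentially long tape in such a family. The upper bound adapts Füredi's counting argument [13] to an intruder that must attack in chronological order and cannot choose the results, and then applies a Ramsey theorem of Jecker [14].

## II. Preliminaries

A nondeterministic finite automaton (NFA) is $G=(X,E,\delta,X_0)$, with $n=|X|\ge2$ states and generated language $L(G)$. All events are observable, every state has an outgoing transition, and $\delta$ is extended to sets and strings. The NFA is *complete* if $\delta(x,e)\neq\emptyset$ for all $x$ and $e$. For a finite or infinite string $w$, we write $w[t]$ for its $t$-th event and $w(p,q]=w[p+1]\cdots w[q]$. Logarithms are to base 2.

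**Definition 1** (State attacks and estimates [1]). Let $X_A\subset X$ be the attacked set, and put $A_1=X_A$ and $A_0=X\setminus X_A$. Instant $t\ge0$ is the moment after $t$ events. At each instant the intruder may attack once, obtaining the result $i\in\{0,1\}$ for which the current state is in $A_i$.

Put $\hat Y_0=X_0$. The *estimate* $Y_t$ is $\hat Y_t\cap A_i$ after an attack with result $i$, and is $\hat Y_t$ if there is no attack. Then $\hat Y_{t+1}=\delta(Y_t,w[t+1])$. A set $Y$ is *violating* if $Y\subseteq X_S$ (opacity, with secret set $X_S$), or if $|Y|\le1$ (anonymity). □

Subsets of violating sets are violating, and the empty set is violating. We may therefore let an opponent choose events and results freely. An impossible choice loses at once, and by König's lemma an infinite sequence of nonempty estimates comes from an actual run. The estimate without attacks is denoted by $J_t=\delta(X_0,w(0,t])$.

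**Definition 2** (Cover-free family [10]). An indexed family of sets is *$K$-cover-free* if no member is contained in the union of at most $K$ other members. □

A string $u$ induces the relation $\theta=\{(x,y):y\in\delta(x,u)\}$. We write $Y\theta$ for the image of $Y$, and call $\theta$ *idempotent* if $\theta\theta=\theta$.

**Theorem 1** ([14, Thms. 1 and 2]). For an $n$-state NFA, every string of length $(k\,2^{4n^2})^{(n^2+n+2)/2}$ contains $k$ consecutive nonempty factors that induce the same idempotent relation. ■

## III. State attacks with preview

### A. Problem setup

The intruder knows the system and sees a number of future events. It does not see future results or states. Two questions arise.

**Problem 1.** If one attack forces a violation given enough preview, how much preview is needed with $K$ attacks?

**Problem 2.** How hard is verification when the attacks may be chosen separately for each string?

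Estimates are always those of Definition 1, so preview is used only to time the attacks. In a complete NFA, future events carry no information about the current state in any case.

### B. Problem formulation

**Definition 3** (Resistant string). In the *$D$-attack game on $w$*, the intruder knows all of $w$. It visits the instants $t=0,1,\dots$ (up to $|w|$ if $w$ is finite) and attacks at most $D$ times. The opponent supplies each result immediately. The intruder wins if some estimate is violating. The string $w$ is *$D$-resistant* if the intruder has no winning strategy. □

**Definition 4** (Required preview). A strategy has *preview $k$* if its decision at instant $t$ depends only on $w(0,t+k]$ and earlier results. Let $\pi_D(G)$ be the least $k$ for which some strategy with preview $k$ and at most $D$ attacks wins on every infinite string, for all results. Put $\pi_D(G)=\infty$ if there is no such $k$. □

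The next lemma is a standard compactness argument (compare the reachability games in [7]).

**Lemma 1.** We have $\pi_D(G)<\infty$ if and only if no infinite string is $D$-resistant. If no string of length $L$ is $D$-resistant, then $\pi_D(G)\le L$.

*Proof:* For the second claim, the intruder reads $w(0,L]$ at instant 0 and plays a winning strategy for that string.

(If) Suppose $\pi_D(G)=\infty$. Then resistant strings of every length exist. Their prefixes are resistant, so König's lemma gives an infinite string with only resistant prefixes. A winning strategy on it would have at most $2^D$ plays and would thus win on a prefix. Hence the string is resistant.

(Only if) A winning strategy with finite preview wins the game on each fixed infinite string. ■

**Example 1.** Let $X_0=\{1,2\}$, $X_A=\{1,4\}$ and $X_S=\{1,4,7\}$, with the following transitions.

| state | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
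|---|---|---|---|---|---|---|---|---|
| $a$ | 3 | 4, 5 | 6 | 7 | 7 | 7 | 7 | 8 |
| $b$ | 3 | 4, 5 | 7 | 6 | 7 | 8 | 7 | 8 |

The intruder attacks at instant 0 if $w[2]=a$, and at instant 1 if $w[2]=b$. Result 1 violates opacity at once, and result 0 gives $Y_2=\{7\}$.

With preview 1, let the first event be $a$ and all results be 0. If the intruder attacks at instant 0, the system generates $abbb\cdots$. Otherwise it generates $aabb\cdots$. In both cases the estimate reaches $\{7,8\}$ without a violation and stays there. Thus $\pi_1(G)=2$. △

Problem 1 asks for $\Pi(n,K)$, the supremum of $\pi_K(G)$ over all opacity instances with at most $n$ states, any event set, and $\pi_1(G)<\infty$.

## IV. Construction of systems that require long preview

### A. Drivers

We first describe a way to program the effect of attacks.

**Definition 5** (Driver). A *driver* is a nondeterministic Turing machine confined to $B$ tape cells. Its first transition is fixed, and every configuration has a successor. It controls a register with cells $0,\dots,R-1$. Each transition carries one of the commands $\mathrm{nop}$, $\mathrm{mark}_0$, $\mathrm{mark}_1$, $\mathrm{write}$, $\mathrm{test}$, $\mathrm{clear}$.

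The $j$-th mark command, counting from 0, sets the mark bit of cell $j\bmod R$ to its subscript. Thus $R$ mark commands can make any set $Z$ the set of marked cells. We then speak of $\mathrm{write}(Z)$, $\mathrm{test}(Z)$ and $\mathrm{clear}(Z)$.

Fix an infinite computation and a set $T$ of its write steps. The *erased set* $H$ is initially empty. A step $\mathrm{write}(Z)$ adds $Z$ to $H$ if the step is in $T$, and does nothing otherwise. A step $\mathrm{clear}(Z)$ removes $Z$ from $H$. A step $\mathrm{test}(Z)$ *succeeds under $T$* if $Z\subseteq H$ at that moment. □

Computations are encoded in the usual way [15]. A *transcript* lists the configurations of an infinite computation. Each is written as a separator followed by $B$ letters, and the letter at the head also carries the transition about to be executed. The alphabet $\Sigma$ depends only on the finite control. We fix a constant $\lambda\ge3$ and a surjection $\{a,b\}^\lambda\to\Sigma$, so that strings of events encode words over $\Sigma$.

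**Lemma 2.** Fix the finite control of a driver. From $B$, $R$ and the initial tape, one can construct in time polynomial in $B+R$ a complete NFA over $\{a,b\}$ with $O(B+R)$ states, together with sets $X_A$ and $X_S$, such that the following hold for every infinite string $w$.

(a) Result 0 always violates opacity.

(b) If $w$ does not encode a transcript, a violation occurs without attacks. It occurs one instant after the end of the first letter at which the encoded word ceases to be a prefix of a transcript.

(c) Suppose $w$ encodes a transcript and all results are 1. Let $T$ consist of the write steps whose letter ends at an attacked instant. Then the violations occur precisely two instants after the letters of the tests that succeed under $T$.

*Proof:* We build two NFAs over $\Sigma$ and combine them.

*Checker.* A word $z$ is a transcript exactly when it begins with a fixed word $v$ of length $B+2$ and every later letter $z[t]$ satisfies a fixed relation with $z[t-B-2]$, $z[t-B-1]$ and $z[t-B]$. Every finite word obeying these constraints extends to a transcript.

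The checker accepts the prefixes of $v$ and the words whose last letter satisfies the relation. For the latter, it guesses a position, stores three letters, and counts to the last letter. It has $O(B)$ states. Let $F_1$ be its set of accepting states.

*Register.* A state consists of an offset in $\mathbb Z_R$, a mark bit, a kind (*permanent* or *fragile*), and the command of the last letter. Letters without a transition count as nop. The initial states are all unmarked states with command nop.

On $\mathrm{mark}_i$, the mark becomes $i$ if the offset is 0, and then the offset is decremented in every case. On clear, a marked permanent state may either stay permanent or become fragile. Otherwise only the recorded command changes. Each register cell is thus represented at every moment by a permanent state and a fragile state, both carrying its current mark.

Call a state *exposed* if it is fragile, marked, and records write. Let $F_2$ consist of the register states that do not record test, together with the marked fragile states.

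*Combination.* Take the disjoint union of the two NFAs. Replace each state $x$ by the states $(x,y)$, where $y\in\{a,b\}^{<\lambda}$ is the part of the next letter read so far. Send all missing transitions to an absorbing state $\bot$.

The states outside $X_A$ are $\bot$ and the states $(x,y)$ with $y$ empty and $x$ exposed. The secret states are these, together with the states $(x,y)$ such that $|y|=i\in\{1,2\}$ and $x\notin F_i$.

Since $X\setminus X_A\subseteq X_S$, (a) holds. Result 1 removes only $\bot$ and exposed states. So, as long as all results are 1, the checker and the permanent states are unaffected, and the fragile state of a cell is in the estimate exactly when the cell is outside $H$. There are three cases.

- At instants congruent to 1 modulo $\lambda$, the estimate is violating exactly when the checker rejects the letters read so far.
- At instants congruent to 2, it is violating exactly when the last letter carries $\mathrm{test}(Z)$ with $Z\subseteq H$.
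- At all other instants, a permanent state is present and is not secret.

This proves (b) and (c). ■

### B. Storing an exponentially long tape

The driver needs a cover-free family that it can generate in little space. We apply the Kautz–Singleton conversion from codes to set families [10] to an arithmetic progression.

Given $K,m\ge1$, put $N=2^m$ and $\ell=2Km$, and let $q$ be the least power of two with $q\ge32K$. For $\alpha\in\mathbb Z_{q^\ell}$ and $0\le h<N$, define
$$Z_h=\{(\nu,\ \text{the $\nu$-th base-$q$ digit of } h\alpha \bmod q^\ell) : 0\le \nu<\ell\},$$
where digit 0 is the least significant. Call $\alpha$ *good* if $Z_0,\dots,Z_{N-1}$ is $K$-cover-free.

**Lemma 3.** A good $\alpha$ exists.

*Proof:* Choose $\alpha$ uniformly and fix $0<d<N$. The largest power of two dividing $d$ is below $2^m$. Hence the digits of $d\alpha \bmod q^\ell$ in positions $\nu\ge m$ are independent and uniform. The probability that at least $m$ of them lie in $\{0,q-1\}$ is at most
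$$\binom{\ell}{m}(2/q)^m\le(12K/q)^m\le(3/8)^m<1/N.$$
So for some $\alpha$, each such $d\alpha$ has at most $2m-1$ digits in $\{0,q-1\}$.

Carries in an addition are 0 or 1. Thus $h\alpha$ and $(h+d)\alpha$ can agree in a position only if the digit of $d\alpha$ there is 0 or $q-1$. Two of the sets therefore share at most $2m-1$ elements, and $K(2m-1)<\ell=|Z_h|$. ■

Let $\mathcal M$ be a deterministic machine with a tape of $N$ bits, which senses the ends of its tape and cannot leave it. Assume that it halts when started on $x0^{N-|x|}$, where $|x|\le m$.

The register has four *banks*, indexed by $\{0,1\}^2$, each a copy of $\{0,\dots,\ell-1\}\times\{0,\dots,q-1\}$. It also has $K+1$ extra cells $z_0,\dots,z_K$. The driver stores the state and head position of $\mathcal M$, and guesses the tape contents.

**Algorithm 1** (Simulation of $\mathcal M$; the first bank index is taken modulo 2).

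1. Guess $\alpha$.
2. For each $h<N$, write $Z_h$ in bank $(0,g)$, where $g$ is the initial bit of tape cell $h$.
3. For $j=1,2,\dots$, until $\mathcal M$ halts, perform sweep $j$:
   - Clear banks $(j,0)$ and $(j,1)$.
   - For each $h<N$, guess the bit $g$ of tape cell $h$ and test $Z_h$ in bank $(j-1,1-g)$. Then write $Z_h$ in bank $(j,g')$, where $g'$ is the bit of that cell after step $j$, according to the guess.
   - Update the state and head position of $\mathcal M$.

We regard line 2 as sweep 0. A computation is *honest* if all its guessed tape bits are correct.

**Complexity Analysis 1.** The register has $4\ell q+K+1=O(K^2m)$ cells. The driver stores $K$, $m$, $x$, $\alpha$, $h\alpha$, the parity of $j$, and a constant number of counters, so $B=O(K^2m)$. Its finite control depends only on $\mathcal M$. Lemma 2 therefore gives $O(K^2m)$ states.

**Lemma 4.** In a dishonest computation, the test of the first wrong guess succeeds under some $T$ with $|T|=1$. In an honest computation with good $\alpha$, no test of Algorithm 1 succeeds under any $T$ with $|T|\le K$.

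*Proof:* Let the first wrong guess be $g$, for cell $h$ in sweep $j$. Sweep $j-1$ wrote $Z_h$ in bank $(j-1,1-g)$, and this bank has not been cleared since. Let $T$ consist of that write.

In an honest computation, the bank in which $Z_h$ is tested has received only sets $Z_{h'}$ with $h'\ne h$ since it was last cleared or initialized. At most $K$ of these writes are in $T$, and they do not cover $Z_h$. ■

**Theorem 2** (Lower bound on preview). There is a constant $C_0\ge1$ such that, for all $K\ge1$ and $n\ge C_0K^2$, some complete opacity instance $G$ with two events and at most $n$ states satisfies
$$\pi_1(G)<\infty\qquad\text{and}\qquad \pi_K(G)>2^{2^{\lfloor n/(C_0K^2)\rfloor}}.$$

*Proof:* Let $\mathcal M$ be a binary counter that halts after at least $2^N$ steps. The driver first executes $\mathrm{write}(\{z_0\}),\dots,\mathrm{write}(\{z_K\})$ and then runs Algorithm 1. Finally it guesses $i\in\{0,\dots,K\}$, executes $\mathrm{test}(\{z_i\})$, and idles forever. The resulting NFA has at most $C_0K^2m$ states for a constant $C_0$. Take $m=\lfloor n/(C_0K^2)\rfloor$.

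No infinite string is 1-resistant. By Lemma 2(a), it suffices to consider result 1. A string that encodes no transcript needs no attack. A dishonest computation needs one attack by Lemma 4. In an honest computation the intruder attacks at $\mathrm{write}(\{z_i\})$, where $i$ is the final guess. Lemma 1 gives $\pi_1(G)<\infty$.

Now fix a good $\alpha$ and consider the $K+1$ honest computations that differ only in the final guess. Encode them using one fixed code for each letter. These strings agree for at least $2^N$ events beyond the instant of $\mathrm{write}(\{z_K\})$.

Let all results be 1. A strategy with preview $2^N$ behaves identically on these strings up to that instant. With at most $K$ attacks, it leaves some $\mathrm{write}(\{z_i\})$ unattacked. On the string with final guess $i$, the last test fails, and all other tests fail by Lemma 4. By Lemma 2(c), no violation occurs. ■

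**Remark 1.** Replace Algorithm 1 by a counter on the driver's own tape, and keep only the cells $z_0,\dots,z_K$. The same proof gives $\Pi(n,K)\ge2^{\Omega(n)}$ for all $K$ up to a small constant times $n$.

## V. An upper bound on the required preview

We show that a sufficiently long $K$-resistant string can be pumped into an infinite 1-resistant string. The main step is to summarize briefly why no single attack before a given instant succeeds.

### A. Certificates

**Definition 6** (Elimination game and certificate). Let $(U_t^0,U_t^1)$, $t=0,\dots,p$, be pairs of subsets of $X$, and let $\mathcal D\subseteq2^X$ be closed under subsets. A selector visits the indices in order and selects at most $K$ of them. At each selected $t$, the opponent immediately picks $i$, and $U_t^i$ is added to a set $H$ that is initially empty. The opponent wins if $H$ stays in $\mathcal D$.

Pairs are regarded as unordered. A set of pairs is *sound* if each of its pairs has a member in $\mathcal D$. A *certificate* is a sound set that contains all the given pairs. □

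**Lemma 5.** Let $r\ge1$ be an integer, $\sigma=\lceil n/r^2\rceil$, and $M=\sum_{j\le\sigma}\binom nj$. There is a list of at most $2^{12r^2M^3}$ sets of pairs, depending only on $X$ and $r$, that contains a certificate for every elimination game that the opponent wins against $5r$ selections.

*Proof:* Call a set *small* if it has at most $\sigma$ elements. Put $\tau=r\sigma$, so that $r\tau\ge n$. We use two kinds of *classes* of pairs.

- For $H\subseteq X$ and a family $\mathcal P$ of small sets, $\Gamma_1(H,\mathcal P)$ contains $(V^0,V^1)$ if $|V^0\setminus H|\le\tau$ and every small subset of $V^0\setminus H$ is in $\mathcal P$.
- For $H\subseteq X$ and a family $\mathcal Q$ of ordered pairs of small sets, $\Gamma_2(H,\mathcal Q)$ contains $(V^0,V^1)$ if $|V^i\setminus H|\le\tau$ for both $i$, and $(P^0,P^1)\in\mathcal Q$ for all small $P^i\subseteq V^i\setminus H$.

An unordered pair belongs to a class if one of its orderings does. A class is described by $1+n+M^2\le2M^2$ bits. It therefore suffices to cover the given pairs by $6r^2M$ sound classes. We use three observations.

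(O1) A pair with a member $U\in\mathcal D$ lies in the sound class $\Gamma_1(U,\{\emptyset\})$. This applies to every pair selected against a winning opponent.

(O2) For a set $I$ of indices, call $(I,H)$ *$j$-safe* if the opponent wins when the game starts from $H$ and at most $j$ indices of $I$ may be selected. Safety is preserved when $I$ or $j$ shrinks. Suppose the opponent follows a winning strategy and $j'$ indices are selected. They split the other indices into at most $j'+1$ groups. On each group $I'$ the eliminated set has a constant value $H'$, and $(I',H')$ is $(j-j')$-safe.

(O3) Let $|Z|\le\tau$. Say that $U$ *advances* $Z$ at $H$ if it contains at least $\min(\sigma,|Z\setminus H|)$ elements of $Z\setminus H$. After $r$ advancing additions, all of $Z$ is eliminated.

Given a play, order $Z$ by time of elimination, putting elements that are never eliminated last. The *tail* $P$ of $Z$ consists of its last $\min(\sigma,|Z|)$ elements. Each eliminated set $H$ of the play satisfies $P\cap H=\emptyset$ or $Z\setminus H\subseteq P$. Consequently, every superset of $P$ advances $Z$ at every moment of the play, and $P\subseteq H$ implies $Z\subseteq H$.

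In the plays below, the opponent always follows a winning strategy.

*Step 1. If $(I,H)$ is $2r$-safe and $|U_t^i\setminus H|\le\tau$ for all $t\in I$ and both $i$, then one sound class covers $I$.*

Let $\mathcal Q$ consist of the pairs $(P^0,P^1)$ of small sets such that $P^0\subseteq U_t^0$ and $P^1\subseteq U_t^1$ for a common $t\in I$. The class $\Gamma_2(H,\mathcal Q)$ covers $I$. Suppose it contains $(V^0,V^1)$ with neither member in $\mathcal D$. Put $Z^i=V^i\setminus H$. Then neither $Z^i$ can ever be fully eliminated.

Select $t$ whenever $U_t^i$ advances $Z^i$ for both $i$. After $2r-1$ selections, some $Z^i$ would have been advanced $r$ times. So the budget is never exhausted.

Let $P^i$ be the tail of $Z^i$ in this play. Since $(P^0,P^1)\in\mathcal Q$, some $t\in I$ has $P^i\subseteq U_t^i$ for both $i$. By (O3), this $t$ is selected. The answer $i$ eliminates $P^i$, and hence $Z^i$ is fully eliminated, a contradiction.

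*Step 2. If $(I,H)$ is $4r$-safe and $|U_t^0\setminus H|\le\tau$ for all $t\in I$, then $4rM+1$ sound classes cover $I$.*

Let $\mathcal P(I)$ be the family of small sets contained in some $U_t^0$ with $t\in I$. We show by induction on $|\mathcal P(I)|$ that $4r|\mathcal P(I)|+1$ classes suffice.

The class $\Gamma_1(H,\mathcal P(I))$ covers $I$, so we are done if it is sound. This includes the case $\mathcal P(I)=\emptyset$, where the class is empty. Otherwise there is $V^0\notin\mathcal D$ such that $Z=V^0\setminus H$ has at most $\tau$ elements and all its small subsets are in $\mathcal P(I)$.

Select $t$ whenever $U_t^0$ advances $Z$ and $U_t^1$ has more than $\tau$ elements that are not yet eliminated. Answer 0 occurs fewer than $r$ times, since $Z$ cannot be fully eliminated. Answer 1 occurs fewer than $r$ times, since $r\tau\ge n$. There are thus at most $2r-2$ selections.

Let $P$ be the tail of $Z$, and put $I_P=\{t\in I:P\subseteq U_t^0\}$. For $t\in I_P$, the set $U_t^0$ advances $Z$. So if $t$ is not selected, both members of its pair have at most $\tau$ elements outside the current eliminated set.

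By (O2) and Step 1, at most $2r-1$ sound classes cover the unselected indices of $I_P$. By (O1), at most $2r-2$ more cover the selected ones. Finally, $P\in\mathcal P(I)\setminus\mathcal P(I\setminus I_P)$, so the induction hypothesis applies to $(I\setminus I_P,H)$.

*Step 3. The general case.*

Select $t$ whenever both members of its pair have more than $\tau$ elements that are not yet eliminated. There are at most $r-1$ selections. The other indices form at most $r$ groups, each $4r$-safe. After exchanging the members of pairs where necessary, Step 2 applies to each group. The total number of classes is at most $(r-1)+r(4rM+1)\le6r^2M$. ■

### B. Pumping a resistant string

**Theorem 3** (Upper bound on preview). There is a constant $C$ with the following property. Let $G$ be an $n$-state opacity or anonymity instance with $\pi_1(G)<\infty$, and let $K\ge1$. Then no string of length at least $L$ is $K$-resistant, and hence $\pi_K(G)\le L$, for a number $L$ with
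$$\log L\le n^{C}\,2^{Cn\log(2K)/K^2}.$$
For anonymity, one can take $\log L=O(n^5)$ even when $K=1$.

*Proof:* Suppose $w$ is a $K$-resistant string of length $L$, where $L$ is fixed below.

*An elimination game at each instant.* For $p\le L$, define
$$\mathcal S_p=\{Y:\ \delta(Y,w(p,t])\text{ is not violating for any } p\le t\le L\}.$$
This family is closed under supersets. For $t\le p$, put $Y^i_{t,p}=\delta(J_t\cap A_i,w(t,p])$ if none of the sets $\delta(J_t\cap A_i,w(t,t'])$ with $t\le t'\le p$ is violating. Otherwise put $Y^i_{t,p}=\emptyset$.

Consider the elimination game with $U_t^i=X\setminus Y^i_{t,p}$ and $\mathcal D=\{X\setminus Y:Y\in\mathcal S_p\}$. The opponent answers selections as its winning strategy on $w$ answers attacks. Suppose at most $K$ attacks are made, all by instant $p$. No estimate is then violating, so $Y_p\in\mathcal S_p$.

If the attack at $t$ has result $i$, the estimate at each $t'\ge t$ is contained in $\delta(J_t\cap A_i,w(t,t'])$. These sets are therefore not violating, and $Y_p\subseteq Y^i_{t,p}$. Hence $H\subseteq X\setminus Y_p\in\mathcal D$, and the opponent wins against $K$ selections.

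*Counting certificates.* We choose a certificate $\Phi_p$ for each $p$ from a list whose length $\Lambda$ does not depend on $w$.

For any $K\ge1$, the set of all pairs with a member in $\mathcal D$ is a certificate. It is determined by $\mathcal S_p$, which gives $\log\Lambda\le2^n$. We use this bound when $K\le4$.

For $K\ge5$, apply Lemma 5 with $r=\min(\lfloor K/5\rfloor,\lceil\sqrt n\rceil)$. If $r=\lceil\sqrt n\rceil$, then $M=n+1$. Otherwise $K/10\le r<\sqrt n$ and
$$M\le(3n/\sigma)^\sigma\le(3r^2)^{n/r^2+1}.$$
In all cases, $\log\Lambda\le n^{O(1)}2^{O(n\log(2K)/K^2)}$.

For anonymity there is a better count. Call two states equivalent at $t$ if they have the same image under $w(p,t]$. This equivalence coarsens as $t$ grows, so fewer than $2n$ classes ever occur. A maximal set whose image has at most one element is a union of at most two classes. Thus $2^X\setminus\mathcal S_p$ has at most $4n^2$ maximal members. They determine $\mathcal S_p$, so $\log\Lambda\le4n^3$.

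*Pumping.* Put $k=(2^n+1)\Lambda+1$, and let $L$ be the length in Theorem 1. Then $\log L=O(n^4+n^2\log\Lambda)$, as required. There are instants $p_0<\dots<p_k$ such that all factors $w(p_{j-1},p_j]$ induce the same idempotent relation $\theta$. In particular, $J_{p_1}=\dots=J_{p_k}$.

Define $\mathcal C_j=\{Y:Y\theta\in\mathcal S_{p_j}\}$. If $Y\theta\in\mathcal S_{p_j}$ and $j<k$, then $Y\theta=Y\theta\theta\in\mathcal S_{p_{j+1}}$. So the families $\mathcal C_j$ increase and take at most $2^n+1$ values. There are therefore $1\le j<j'\le k$ with $\mathcal C_j=\mathcal C_{j'}$ and $\Phi_{p_j}=\Phi_{p_{j'}}$. Write $p=p_j$, $p'=p_{j'}$ and $u=w(p,p']$. The string $u$ induces $\theta$.

If $Y\in\mathcal S_p$, then $Y\theta\in\mathcal S_{p'}$. Hence $Y\in\mathcal C_{j'}=\mathcal C_j$, which means $Y\theta\in\mathcal S_p$. By induction,
$$\text{no set in }\mathcal S_p\text{ becomes violating along }uuu\cdots.\tag{1}$$

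We claim that $w(0,p]\,uuu\cdots$ is 1-resistant. Without attacks, there is no violation up to $p$. Since $J_p\in\mathcal S_p$, there is none later, and the estimate equals $J_p$ at the start of every copy of $u$.

Suppose the attack occurs at $t\le p$. Since $\Phi_p$ is a certificate, $Y^i_{t,p}\in\mathcal S_p$ for some $i$. This set is nonempty, so result $i$ causes no violation up to $p$. By (1), it causes none afterwards.

Suppose the attack occurs in a copy of $u$, at the position corresponding to $t\in(p,p']$. The complements of $Y^0_{t,p'}$ and $Y^1_{t,p'}$ form a pair in $\Phi_{p'}=\Phi_p$. Soundness of $\Phi_p$ gives $Y^i_{t,p'}\in\mathcal S_p$ for some $i$. Result $i$ causes no violation in that copy of $u$, and none afterwards by (1).

The claim contradicts $\pi_1(G)<\infty$ by Lemma 1. So no string of length $L$ or more is $K$-resistant. ■

**Corollary 1.** For $1\le K\le\sqrt{n/C_0}$,
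$$\Omega\!\left(\frac n{K^2}\right)\le\log\log\Pi(n,K)\le O\!\left(\frac{n\log(2K)}{K^2}\right).$$
For fixed $\epsilon>0$ and $K\ge\epsilon\sqrt n$, we have $\Pi(n,K)\le2^{n^{O(1)}}$.

*Proof:* Combine Theorems 2 and 3. The function $\log(2K)/K^2$ decreases for $K\ge1$. Hence $n\log(2K)/K^2$ is $\Omega(\log n)$ in the first range and $O(\log n)$ in the second. ■

## VI. Verification of attack-enforced violation

### A. Forcing a violation

**Theorem 4** (Verification with unlimited preview). The following hold for opacity.

1. Deciding whether $\pi_D(G)<\infty$ is EXPSPACE-complete, both for each fixed $D\ge1$ and for $D$ given in binary.
2. For fixed $0<\epsilon<1/2$ and $K=\lceil n^{1/2-\epsilon}\rceil$, it is EXPSPACE-hard to distinguish $\pi_1(G)<\infty$ from $\pi_K(G)=\infty$.
3. For $K=\lceil\sqrt n\rceil$, this promise problem is in coNEXPTIME.

Hardness holds for complete NFAs with two events.

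*Proof:* *Hardness.* Fix a language in EXPSPACE. After binary coding, a machine $\mathcal M$ as in Section IV decides it on $2^m$ bits, with $m$ polynomial in the input length. The driver runs Algorithm 1. If $\mathcal M$ accepts, the driver executes $\mathrm{test}(\emptyset)$ and idles. If $\mathcal M$ rejects, it repeats a special *reject* transition with command nop forever. The reduction need not find a good $\alpha$, because the driver guesses it.

If $\mathcal M$ accepts, Lemmas 2 and 4 show that no infinite string is 1-resistant, since $\mathrm{test}(\emptyset)$ always succeeds. If $\mathcal M$ rejects, an honest computation with good $\alpha$ gives a $K$-resistant infinite string.

For item 1, take $K=D$. For item 2, run the construction with $K=m^{\lceil1/\epsilon\rceil}$. Then $n=O(K^{2+\epsilon})$, so $\lceil n^{1/2-\epsilon}\rceil\le K$ once $m$ exceeds a constant.

*Membership.* For a finite string $v$, let $f_v(Y)$ be the least number of attacks that wins on $v$ from the initial set $Y$, capped at $D+1$. Then
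$$f_v(Y)=\min\{g_v(Y),\ 1+\max_i g_v(Y\cap A_i)\}.$$
Here $g_v(Y)=0$ if $Y$ is violating. Otherwise, $g_v(Y)=D+1$ if $v$ is empty, and $g_v(Y)=f_{v'}(\delta(Y,e))$ if $v=ev'$.

Thus the table $f_{ev'}$ is determined by $e$ and $f_{v'}$, and there are at most $Q=(D+2)^{2^n}$ tables. A resistant string of length $Q$ has two suffixes with the same table, so it can be pumped to arbitrary length. By Lemma 1 and its proof, $\pi_D(G)=\infty$ exactly when such a string exists. It can be guessed from right to left in exponential space, and Savitch's theorem gives item 1.

For item 3, guess a string of length $2^{n^{O(1)}}$ that is at least the bound in Theorem 3, and check its $K$-resistance with the recurrence. This takes nondeterministic exponential time. The procedure accepts whenever $\pi_K(G)=\infty$, and never when $\pi_1(G)<\infty$. ■

### B. The property of Li and Hadjicostis

The property in [1] also chooses the attacks separately for each string. It requires only that a violation remain possible, and it quantifies earlier results existentially. We restate it below. The chosen results are required to be consistent with a run, since otherwise [1, Def. 10] would hold vacuously.

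**Definition 7** (Attack-enforced violation [1, Defs. 10, 12 and 13]). An *attack sequence* for $s\in L(G)$ specifies at which of the instants $0,\dots,|s|$ to attack, with at most $D$ attacks.

It is *violating for $s$* if the results before instant $|s|$ can be chosen, consistently with a run on $s$, so that $Y_{|s|}$ is violating whatever the result, if any, at instant $|s|$.

It is *extendable for $s$* if, for each $e$ with $se\in L(G)$, it can be prolonged to a violating attack sequence for some $ses'\in L(G)$.

The system satisfies *attack-enforced violation* if every $s\in L(G)$ has an attack sequence whose restriction to each prefix of $s$ is extendable for that prefix. □

**Example 2** (Example 1 continued). Let $D=1$. For $|s|\ge2$, use the attack of Example 1 with result 0. For shorter strings, use no attack. A prefix of length at most one, followed by any event, can be continued with third event $a$, which gives the estimate $\{7\}$. For longer prefixes the estimate is already $\{7\}$. So Definition 7 holds.

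The final verifier of [1] retains only positions from which an intruder without preview can keep a violation reachable. By Example 1, the system can drive every such intruder to $\{7,8\}$, from which no violation is reachable. The final verifier is therefore empty. Hence the "only if" direction of [1, Thm. 3], in the opacity version of [1, Remark 1], fails for the definition as written. △

The next theorem shows that no exponential-time verifier decides Definition 7 unless EXPTIME equals EXPSPACE.

**Theorem 5** (Verification of attack-enforced violation). For $D=2$, deciding the property in Definition 7 is EXPSPACE-complete, for anonymity and for opacity. Hardness holds for complete NFAs with three events.

*Proof:* *Membership.* Construct an NFA $\mathcal N$ that reads $s$ and guesses an attack sequence. Its state records the number of attacks used and the at most four nonempty estimates arising from the possible results. Extendability depends only on this state, and is decided by reachability in a graph of exponential size. Delete the states that are not extendable. The property is then $L(G)\subseteq L(\mathcal N)$. Since $\mathcal N$ has $2^{O(n)}$ states, this inclusion can be checked in exponential space.

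*Hardness.* Take $G$ and $\mathcal M$ from the proof of Theorem 4, with $K=1$. Call $u\in\{a,b\}^*$ *finished* if one of its encoded letters carries the reject transition and is followed by at least two events. Call $u$ *broken* if
$$\delta(J_t\cap X_A,u(t,t'])\subseteq X_S\quad\text{for some }t\le t'\le|u|.\tag{2}$$

If $\mathcal M$ accepts, a finished string either leaves the set of transcript prefixes by its reject letter, or contains a wrong guess whose test precedes that letter. It is then broken, by Lemmas 2 and 4. If $\mathcal M$ rejects, an honest computation with good $\alpha$ has a finished prefix that is not broken. Thus $\mathcal M$ accepts exactly when every finished string is broken.

We construct $G'$ over $\{a,b,\$\}$. On $\{a,b\}$, start with the disjoint union of three complete NFAs.

1. The first is a slowed copy of $G$, with states $(x,0)$ and $(x,1)$ and initial set $X_0\times\{0\}$. Both events lead from $(x,0)$ to $(x,1)$, and $e$ leads from $(x,1)$ to $\delta(x,e)\times\{0\}$. The attacked states are $(x,0)$ with $x\in X_A$ and $(x,1)$ with $x\notin X_S$.
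2. The second is a *decoy* that ignores the events. Its runs produce exactly the sequences of potential results in which no 1 at an even instant is followed later by a 1 at an odd instant. It stores the parity, the current result, and whether a 1 has occurred at an even instant.
3. The third is a single attacked initial state $\top$ with self-loops.

Call $v\in\{a,b\}^*$ *final* if its length is odd and its even-position events form a finished string $u$. Take the product of the union with a complete deterministic automaton of constant size that recognizes final strings.

Add four unattacked states $\beta,\gamma,f,f'$, with the following transitions.

- The event $\$$ leads from the first two components to $\beta$ when the string read so far is final. In all other cases, it leads from the three components to $\gamma$.
- Every event leads from $\gamma$ to $f$.
- From $\beta$, the event $a$ leads to $f$, and the other events lead to both $f$ and $f'$.
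- The states $f$ and $f'$ are absorbing.

For opacity, $f$ is the only secret state. For both notions, $\{f\}$ is violating and $\{f,f'\}$ is not.

Consider a final string $v$. Two attacks eliminate the decoy only by giving result 1 at instants $2t$ and $2t'+1$ with $t\le t'$. Any other pattern, completed with zeros, is produced by the decoy. These two results are consistent with the run in $\top$. Since $G$ is complete, they also eliminate the slowed copy exactly when the inclusion in (2) holds. So the intruder can be left with $\top$ alone after $v$ exactly when $u$ is broken.

We show that $G'$ satisfies Definition 7 if and only if $\mathcal M$ accepts.

(If) For a string that begins with $v\$$, where $v$ is final, use the two attacks just described. For other strings, use none. A prefix without $\$$, followed by any event, can be continued so that $a$ follows the first $\$$. This gives $\{f\}$. For a prefix containing $\$$, the chosen results give $\{\gamma\}$ after the first $\$$ and $\{f\}$ from then on. Hence all restrictions are extendable.

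(Only if) Let $v$ be final, and consider $s=v\$b$. Unless $\top$ alone remains after $v$, the estimate after $s$ is $\{f,f'\}$. No later event or feasible result changes it. Extendability for $s$ therefore requires $u$ to be broken. Every finished string $u$ arises from some final $v$, so $\mathcal M$ accepts. ■

## VII. Conclusions

We studied state attacks whose timing may depend on future events. In systems where one such attack forces an opacity violation, additional attacks reduce the worst-case preview at the rate of cover-free families. That preview remains doubly exponential in a power of $n$ with $n^{1/2-\epsilon}$ attacks, and is singly exponential with $\sqrt n$ attacks. Choosing attacks string by string also makes the property defined in [1] EXPSPACE-complete for two attacks.

Three questions remain open here. The first is to remove the factor $\log(2K)$ between the bounds of Corollary 1. The second is to extend Theorem 3 to systems that need more than one attack even with unlimited preview. The third is to find the exact complexity of the promise problem at $K=\sqrt n$.

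## References

[1] X. Li and C. N. Hadjicostis, "Synthesis of state-attack strategies for anonymity and opacity violation in discrete event systems," arXiv:2510.22657, 2025.

[2] F. Cassez, J. Dubreil, and H. Marchand, "Synthesis of opaque systems with static and dynamic masks," *Formal Methods in System Design*, vol. 40, 2012.

[3] J. Balun, T. Masopust, and P. Osička, "Speed me up if you can: Conditional lower bounds on opacity verification," arXiv:2304.09920, 2023.

[4] F. Cassez and S. Tripakis, "Fault diagnosis with dynamic observers," arXiv:1004.2810, 2010.

[5] B. Bollig, M. Függer, T. Nowak, and P. Zeinaty, "Agent-alternation-free epistemic metric temporal logic with past: Model checking and complexity," arXiv:2607.13981, 2026.

[6] M. Holtmann, Ł. Kaiser, and W. Thomas, "Degrees of lookahead in regular infinite games," arXiv:1209.0800, 2012.

[7] F. Klein and M. Zimmermann, "How much lookahead is needed to win infinite games?" arXiv:1412.3701, 2014.

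[8] F. Klein and M. Zimmermann, "Prompt delay," arXiv:1602.05045, 2016.

[9] M. Zimmermann, "Games with costs and delays," arXiv:1701.02168, 2017.

[10] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Information Theory*, vol. 10, 1964.

[11] A. G. D'yachkov and V. V. Rykov, "Bounds on the length of disjunctive codes," *Problems of Information Transmission*, vol. 18, 1982.

[12] M. Ruszinkó, "On the upper bound of the size of the $r$-cover-free families," *J. Combinatorial Theory, Series A*, vol. 66, 1994.

[13] Z. Füredi, "On $r$-cover-free families," *J. Combinatorial Theory, Series A*, vol. 73, 1996.

[14] I. Jecker, "A Ramsey theorem for finite monoids," in *Proc. STACS*, 2021, arXiv:2101.05895.

[15] A. R. Meyer and L. J. Stockmeyer, "The equivalence problem for regular expressions with squaring requires exponential space," in *Proc. 13th Symp. Switching and Automata Theory*, 1972.
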